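# Energy Damping Can Destroy Mesh Independence in Newton FEM for Nonlinear Elliptic Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton codes for convex minimization usually reject a step that increases the functional. We ask what this safeguard costs for the model functional $\int_\Omega(1+|\nabla u|^2)^p-gu$ of Deuflhard and Weiser, discretized by linear finite elements in two dimensions.

For every $p>1$ and $g\in L^2$, a Baire generic initial guess makes *every* damping strategy with bounded functional values stagnate as the mesh size $h$ tends to zero. On the unit square with $g=0$ and uniform criss-cross meshes we prove a polynomial bound: there are $h$-dependent initial guesses with functional error at most $h^\gamma$ from which more than $h^{-\gamma}$ steps are needed to halve the error, unless the functional is allowed to exceed $h^{-\gamma}$. Here $\gamma>0$ depends only on $p$.

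In contrast, for $g=0$ and $1<p\le3$ the *undamped* method is a global contraction in $H^1$ with a mesh independent factor, and it solves the same instances in $O(\log(1/h))$ steps. The threshold $p=1$ is sharp: for $g=0$ and $1/2<p\le1$, damping gives a mesh independent rate.

## 1 Introduction

This paper is concerned with the role of the functional as a convergence monitor in Newton methods for nonlinear elliptic PDEs. In the affine conjugate approach of Deuflhard and Weiser [9], a Newton step that fails to decrease the functional sufficiently may be taken as a sign of divergence. In the global version [10], the step is damped. The test problems of [9] are the functionals $\int(1+|\nabla u|^2)^p-gu$ with $p=0.7$ and $p=2$. Our question is whether the insistence on small functional values is harmless for this family, or whether it can itself be the cause of slow convergence.

Earlier results fall into two groups.

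a) *Mesh independence* is known under uniform smoothness assumptions. The classical principle [2, 17] requires a Lipschitz continuous derivative in a suitable function space. For damped methods, Heid [12] treats strongly monotone Lipschitz operators, and Bringmann, Brunner and Praetorius [5] treat strongly monotone operators with locally Lipschitz derivative. Schmidt [15] proves global convergence in function space for regularized shear-thinning flow. These settings do not cover superquadratic growth in $\nabla u$.

b) For problems of $p$-Laplace type, the general complexity bounds depend polynomially on the number of unknowns, both for reweighted least squares [1] and for barrier methods [14]. Growth of Newton iteration counts under refinement has been observed numerically; see [8] and its references, mainly for subquadratic growth.

We know of no lower bound for these functionals that holds for all choices of step lengths, and of no global convergence theorem for their undamped Newton iteration when $p>1$.

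In Section 2 we prove such a convergence theorem in the $H^1$ norm, for $g=0$ and $1<p\le3$, and for solutions with small gradient when $1<p\le2$. Section 3 contains the main results, which hold for all $p>1$ in two dimensions. Section 3.1 shows that damping stagnates from generic initial guesses, for all loads. Section 3.2 proves a polynomial lower bound on the unit square with $g=0$. In Section 4 we compare the complexities of the damped and undamped methods and return to the monitors of [9].

## 2 A contraction theorem for full Newton steps

Let $\Omega\subset\mathbb R^2$ be a bounded polygon, $g\in L^2(\Omega)$, $p>1/2$ and $q=2p$. We minimize
$$f(u)=\int_\Omega W(\nabla u)-gu,\qquad W(\xi)=\frac1q\big((1+|\xi|^2)^p-1\big)$$
over $X=W_0^{1,q}(\Omega)$. Up to normalization this is the functional of [9]. Put $F=f'$.

Let $V_h\subset X$ be the linear finite element spaces on a shape regular family of triangulations, and let $u_h^*$ be the minimizer in $V_h$. The damped Newton method reads
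$$\langle F(u^k)+F'(u^k)\Delta u^k,\phi\rangle=0\quad(\phi\in V_h),\qquad u^{k+1}=u^k+t_k\Delta u^k,\tag{2.1}$$
with $u^0,\Delta u^k\in V_h$. We allow arbitrary step lengths $t_k\in\mathbb R$.

With $m(\xi)=(1+|\xi|^2)^{p-1}$ and $b(\xi)=(1+|\xi|^2)^{p-2}$ we have
$$DW(\xi)=m\xi,\qquad A(\xi):=D^2W(\xi)=mI+(q-2)b\,\xi\xi^T .$$
A direct calculation gives the identities on which everything below rests:
$$DW(\xi)=\kappa(|\xi|)A(\xi)\xi=\frac{A(\xi)\xi}{q-1}+\theta b(\xi)\xi,\tag{2.2}$$
where
$$\theta=\frac{q-2}{q-1},\qquad \kappa(s)=\frac1{q-1}+\frac{\theta}{1+(q-1)s^2}.$$
For $p>1$ we have $0<\kappa\le1$ and
$$I\le mI\le A\le(q-1)mI,\qquad |\xi|^q\le m|\xi|^2\le qW,\qquad |\xi|^2\le 2W.\tag{2.3}$$
We write $\|\cdot\|_r$ for the $L^r$ norm, $q'=q/(q-1)$ and $\alpha=1-2/q$. Unless stated otherwise, the constants $c,C>0$ depend only on $p$.

**Theorem 2.1** *Assume one of the following.*

*I. $1<p\le3$ and $g=0$.*

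*II. $1<p\le2$ and $\|\nabla u_h^*\|_\infty\le s_0$, where $s_0>0$ depends only on $p$.*

*Then, for every $u^0\in V_h$, the iterates with $t_k=1$ satisfy*
$$\|\nabla(u^{k+1}-u_h^*)\|_2\le0.98\,\|\nabla(u^k-u_h^*)\|_2 .$$

**Proof.** Let $e=u^k-u_h^*$, $\xi=\nabla u^k$ and $\xi^*=\nabla u_h^*$. Define $w\in V_h$ by $u^{k+1}-u_h^*=\theta(e-w)$. By (2.1), (2.2) and the optimality of $u_h^*$, we have $w=w_0+w_1$, where for all $\phi\in V_h$
$$\int A(\xi)\nabla w_0\cdot\nabla\phi=\int b(\xi)\nabla e\cdot\nabla\phi,\qquad \int A(\xi)\nabla w_1\cdot\nabla\phi=\int D\cdot\nabla\phi,$$
$$D=\big(b(\xi)-b(\xi^*)\big)\xi^*+\frac1{q-2}\big(A(\xi)-A(\xi^*)\big)\xi^* .$$
Using the first equation with $\phi=2w_0$ and completing the square, we obtain
$$\begin{aligned}\|\nabla(e-w_0)\|_2^2&=\int|\nabla e|^2+2(b-1)\nabla e\cdot\nabla w_0-(2A-I)\nabla w_0\cdot\nabla w_0\\&\le\int\Big(1+\frac{(b-1)^2}{2m-1}\Big)|\nabla e|^2 .\end{aligned}$$
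For $p\le2$ we have $0<b\le1$, so the bracket is at most $2$, and $\theta\sqrt2\le2\sqrt2/3<0.95$. For $2<p\le3$ we have $1\le b^2\le m$, so the bracket is at most $3/2$, and $\theta\sqrt{3/2}\le0.8\sqrt{3/2}<0.98$. In case I we have $w_1=0$, which finishes that case.

In case II let $s_0\le1$. On the segment from $\xi^*$ to $\xi$, the derivatives of $A$ and $b$ are bounded by $Cm(\xi)^{1/2}$, because $q-3\le(q-2)/2$. Hence $|D|\le Cs_0m^{1/2}|\nabla e|$ and $\|\nabla w_1\|_2\le Cs_0\|\nabla e\|_2$. The claim follows for small $s_0$. ∎

The theorem does not say that $f$ decreases. We shall see that a single full step can increase $f$ by a factor that is unbounded as $h\to0$.

## 3 Damped Newton methods

Throughout this section $p>1$. The Newton correction is then controlled in a weighted $H^1$ norm, whereas the functional measures it in $W^{1,q}$ with $q>2$. We first exploit this gap qualitatively and then quantitatively.

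### 3.1 Stagnation from generic initial guesses

Let $\mathcal S$ be the set of all $u\in X$ for which the equation $F'(u)\Delta=-F(u)$ has no distributional solution $\Delta\in X$. The minimizer of $f$ does not belong to $\mathcal S$.

**Theorem 3.1** *Let $p>1$ and $g\in L^2(\Omega)$.*

*I. The set $\mathcal S$ is a dense $G_\delta$ in $X$. The piecewise linear functions in $\mathcal S$ are already dense in $X$.*

*II. Let $u^0\in\mathcal S$, and let $u_h^0\in V_h$ converge to $u^0$ in $H^1$ as $h\to0$. Let $u_h^k$ be iterates (2.1) with any step lengths $t_{h,k}$ such that $\sup_hf(u_h^k)<\infty$ for each $k\ge0$. Then, for each fixed $k$,*
$$t_{h,k}\to0,\qquad u_h^k\to u^0\ \text{in }H^1,\qquad \liminf_{h\to0}f(u_h^k)\ge f(u^0)>\min_X f .$$

The proof uses a checkerboard singularity of Kellogg's type [13], in the form of a solution of infinite energy as in Serrin [16].

**Proof.** We start with a limit argument. Suppose that $u_j\to u$ in $H^1$ with $u_j$ bounded in $X$, that $\Delta_j\rightharpoonup\Delta$ in $X$, and that $\phi_j\to\phi$ in $W^{1,\infty}$. Then $\nabla u_j\to\nabla u$ in $L^r$ for every $r<q$. Since $q'(q-2)<q$, we get $A(\nabla u_j)\to A(\nabla u)$ in $L^{q'}$, and also $DW(\nabla u_j)\to DW(\nabla u)$ in $L^1$. Therefore
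$$\langle F(u_j)+F'(u_j)\Delta_j,\phi_j\rangle\to\langle F(u)+F'(u)\Delta,\phi\rangle.\tag{3.1}$$

*Part II.* Assume inductively that $u_h^k\to u^0$ in $H^1$. The bound on $f$ keeps $u_h^k$ and $u_h^{k+1}$ bounded in $X$. If $|t_{h,k}|$ stayed away from zero along a subsequence, then $\Delta u_h^k$ would be bounded in $X$ along it. Apply (3.1) to a weak limit and to the interpolants of $\phi\in C_c^\infty(\Omega)$. This gives $u^0\notin\mathcal S$, a contradiction. Hence $t_{h,k}\to0$.

Testing (2.1) with $\Delta u_h^k$ and using (2.3) shows that $\Delta u_h^k$ is bounded in $H^1$. Thus $u_h^{k+1}\to u^0$ in $H^1$. The last assertion follows from weak lower semicontinuity.

*Part I.* By (3.1), the set of $u$ that have a Newton correction with $\|\nabla\Delta\|_q\le n$ is closed. So $\mathcal S$ is a $G_\delta$, and it remains to prove density.

Let $u_0$ be piecewise linear with compact support in $\Omega$; such functions are dense in $X$. Choose a disc $U\subset\Omega$ on which $u_0=0$, and take its centre as origin. On each of the squares $Q=[0,\ell]^2$ and $Q=[-\ell,0]^2$ put $z=M\operatorname{dist}(\cdot,\partial Q)$, and put $z=0$ elsewhere. The slope $M$ is fixed below. For small $\ell$, the function $z$ is supported in $U$ and is arbitrarily small in $X$. Let $A_0=A(\nabla(u_0+z))$.

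*A singular solution.* Near the origin, $A_0=I$ in the second and fourth quadrants. In the sector $0<y<x$ we have $A_0=\operatorname{diag}(m_1,m_2)$, where $m_1=(1+M^2)^{p-1}$ and $m_1\le m_2\le(q-1)m_1$.

The substitution $Y=(m_1/m_2)^{1/2}y$ turns this sector into an isotropic one. Its conductivity is $\Gamma=(m_1m_2)^{1/2}$, and its opening angle $\varphi_0$ lies between $\arctan((q-1)^{-1/2})$ and $\pi/4$. Use polar coordinates of $(x,Y)$ for $y\ge0$ and of $(x,y)$ for $y\le0$, and set
$$S=r^{-\lambda}\frac{\cos\lambda(\varphi_0-\varphi)}{\cos\lambda\varphi_0}\quad(0\le\varphi\le\varphi_0),\qquad S=r^{-\lambda}\frac{\sin\lambda(\varphi+\pi/4)}{\sin(\lambda\pi/4)}\quad(-\pi/4\le\varphi\le0).$$
The fluxes match at $\varphi=0$ if $\Gamma\tan(\lambda\varphi_0)\tan(\lambda\pi/4)=1$. Since $\Gamma\to\infty$ as $M\to\infty$, we can fix $M$ so that this equation has a root $0<\lambda<\alpha$.

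Extend $S$ evenly across $y=x$ and oddly across $y=-x$. Then $\operatorname{div}(A_0\nabla S)=0$ in a punctured neighbourhood of the origin, and $\nabla S\in L^{q'}$ there because $\lambda<\alpha$. The equation also holds across the origin. Indeed, the net flux through a small circle vanishes by oddness, so the boundary term for a smooth test function is $O(r^{1-\lambda})$.

Cut $S$ off smoothly and add an $H_0^1$ correction from the Lax–Milgram lemma. This gives $S_0\in W_0^{1,q'}(\Omega)$ with $\operatorname{div}(A_0\nabla S_0)=0$ in $\Omega$. In $U\setminus\operatorname{supp}z$ the function $S_0$ is harmonic. Its gradient is not square integrable there, so it is nonzero at some point of this set.

*A source that excites it.* A pyramid $\psi$ over a square, with off-centre apex, has $\int|\nabla\psi|^2\nabla\psi\ne0$. After rotating it and shrinking it to the point just found, we have $\operatorname{supp}\psi\subset U\setminus\operatorname{supp}z$ and
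$$\int|\nabla\psi|^2\nabla\psi\cdot\nabla S_0\ne0.\tag{3.2}$$
The two functions $u_\pm=u_0+z\pm\varepsilon\psi$ have the same bounded coefficient $A_\varepsilon=A(\nabla u_\pm)$. It differs from $A_0$ by $O(\varepsilon^2)$, and only on $\operatorname{supp}\psi$. Hence there are $S_\varepsilon\in W_0^{1,q'}$ with $S_\varepsilon-S_0\to0$ in $H^1_0$ and
$$\int A_\varepsilon\nabla S_\varepsilon\cdot\nabla\phi=0\qquad(\phi\in X).\tag{3.3}$$

Suppose that neither $u_+$ nor $u_-$ belongs to $\mathcal S$. Their Newton equations have fluxes in $L^q$, so they may be tested with $S_\varepsilon$. By (3.3) this gives $\langle F(u_\pm),S_\varepsilon\rangle=0$. Subtracting the two equations yields $\int DW(\varepsilon\nabla\psi)\cdot\nabla S_\varepsilon=0$.

Now subtract this from (3.3) with $\phi=\varepsilon\psi$, and use $A\xi-DW=(q-2)b|\xi|^2\xi$. We obtain
$$\int b(\varepsilon\nabla\psi)|\nabla\psi|^2\nabla\psi\cdot\nabla S_\varepsilon=0 .$$
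For small $\varepsilon$ this contradicts (3.2). So $u_+$ or $u_-$ lies in $\mathcal S$. ∎

### 3.2 A polynomial lower bound

Theorem 3.1 does not say how fast the iteration count grows. For a quantitative result we take $\Omega=(0,1)^2$ and $g=0$, so that $u_h^*=0$ and $\min f=0$. We use the *criss-cross mesh*, in which squares of side $h=2^{-n}$ are cut by both diagonals. Put
$$\nu=\min\{1,q-2\},\qquad a=q+1+\frac{q+2}{\alpha},\qquad\gamma=\frac{\nu}{5a}.$$

**Theorem 3.2** *Let $p>1$. For every sufficiently small $h=2^{-n}$ there is $u^0\in V_h$ with $0<f(u^0)\le h^\gamma$ and the following property. Let $K\le h^{-\gamma}$, and let $t_0,\dots,t_{K-1}$ be any real numbers for which the iterates (2.1) satisfy $f(u^k)\le h^{-\gamma}$ for all $k\le K$. Then $|t_k|\le h^{q/a}$ for all $k<K$, and*
$$f(u^K)>\tfrac12f(u^0),\qquad\|\nabla u^K\|_2>\tfrac12\|\nabla u^0\|_2 .$$

An electrical picture explains the construction. The coefficient $A(\nabla u^0)$ describes a chain of very good conductors, separated by gaps of mesh width. The Newton equation puts a voltage across the chain. The resulting field in the gaps is so strong that only a tiny step is admissible. Such a step may short-circuit some gaps, but the disturbance passes only a polylogarithmic number of them per step.

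Field concentration between nearly touching conductors is classical [3]. A network in which reweighting removes only one obstruction per iteration appears in [7], for a different algorithm.

**Proof.** All statements are meant for sufficiently small $h$.

*Step 1: parameters and reduction to a strip.* Let $M=h^{-1/a}$ and $N=\lfloor M^{\nu/4}\rfloor$. Let $L$ be the power of two in $[M^{q+1/2},2M^{q+1/2})$, and put $\eta=Lh$ and $\Lambda=\log(1/\eta)$. Then
$$h^{-\gamma}=M^{\nu/5},\qquad N\le M^{1/4},\qquad\eta^\alpha\le M^{-q-2},\qquad\Lambda\asymp\log M.\tag{3.4}$$

We work on the strip $\Sigma=(0,L)\times(-2,2)$, with the criss-cross mesh of size $\eta$ and zero boundary values. A function on $\Sigma$ is scaled by $u\mapsto L^{-1}u(L\,\cdot)$ and then extended to the unit square by repeated odd reflection in $y$.

This operation commutes with (2.1). To see this, note that the mesh and $W$ are invariant under the reflections, and that the alternating sum of the reflected pieces of a test function on $\Omega$ is a test function on $\Sigma$. The functionals are related by $f=f_\Sigma/(4L)$. By (2.3), the hypothesis of the theorem therefore implies
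$$\int_\Sigma|\nabla u^k|^q\le\int_\Sigma m_k|\nabla u^k|^2\le M^{q+1},\qquad m_k:=m(\nabla u^k).\tag{3.5}$$

*Step 2: the initial guess.* Let $P=(0,N+2)\times(-2,2)$. Put $\psi_P=\min\{1,\operatorname{dist}(\cdot,\partial P)\}$ on $P$ and $\psi_P=0$ elsewhere. Let $\rho(x)=\operatorname{dist}(x,\mathbb Z)$ and
$$Z=\{0<x<N,\ 0<y<\rho(x)\},\qquad Z'=Z\cap\{\rho>\eta\}.$$
The set $Z$ consists of $N$ congruent teeth.

Call a closed mesh square $Q$ *stiff* if it meets $Z$ and $\rho_Q:=\min_Q\rho\ge\eta$. The stiff squares cover $Z'$. On each of them,
$$0\le y\le\tfrac12,\qquad y+\eta\le3\rho(x).\tag{3.6}$$
Let $\psi_Q=\operatorname{dist}(\cdot,\partial Q)$ on $Q$ and $\psi_Q=0$ elsewhere. Both $\psi_P$ and $\psi_Q$ are finite element functions, and their gradients have modulus $0$ or $1$. Define
$$u^0=\psi_P+\sum_{Q\text{ stiff}}s_Q\psi_Q,\qquad s_Q=M\rho_Q^{-2/q}.$$
A column with $\rho_Q=i\eta$ contains $i+1$ stiff squares. Hence
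$$qf_\Sigma(u^0)=(1+o(1))\sum_Q|Q|s_Q^q\asymp NM^q\Lambda.\tag{3.7}$$
On the unit square this gives $f(u^0)\le CM^{-1/4}\Lambda\le h^\gamma$.

*Step 3: a reference iteration.* Starting from $s_P^0=1$ and $s_Q^0=s_Q$, update each slope by $s^{k+1}=(1-t_k\kappa(s^k))s^k$. With sums over $P$ and all stiff $Q$, put
$$\bar u^k=\sum_is_i^k\psi_i,\qquad\bar\Delta^k=-\sum_i\kappa(s_i^k)s_i^k\psi_i .$$
In $\{x>1\}$ the stiff squares lie where $\psi_P=1$, so at most one $\nabla\psi_i$ is nonzero on each triangle. By (2.2),
$$DW(\nabla\bar u^k)+A(\nabla\bar u^k)\nabla\bar\Delta^k=0\qquad\text{in }\{x>1\}.\tag{3.8}$$
Thus the reference iteration fails to be a Newton iteration only in the strip $0<x<1$ containing the first tooth.

Let $e^k=u^k-\bar u^k$ and $d^k=\Delta u^k-\bar\Delta^k$. Then $e^0=0$ and $e^{k+1}=e^k+t_kd^k$. We also introduce
$$v^k=\Delta u^k+\frac{u^k}{q-1},\qquad\mathcal E_k=\int_\Sigma m_k|\nabla v^k|^2,\qquad\|\phi\|_{[s]}^2=\int_{\Sigma\cap\{x>s\}}m_0|\nabla\phi|^2 .$$
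Let $J=\lceil\Lambda^3\rceil$ and $x_k=\frac32+kJ$. By (3.4), $x_K\le N/4$. We prove by induction on $k\le K$ that
$$|t_j|\le M^{-q}\ \text{ and }\ \mathcal E_j\le M^q\quad(j<k),\qquad\|e^k\|_{[x_k]}\le k\eta^2/N.\tag{3.9}$$

This is trivial for $k=0$. Assume it for some $k<K$. Since $\sum_{j<k}|t_j|=o(1)$, we have $s_i^k=(1+o(1))s_i^0$ uniformly in $i$. Each triangle has area $\eta^2/4$, so
$$|\nabla e^k|\le2\eta\qquad\text{in }\{x>x_k\}.\tag{3.10}$$
In that region $m_k\asymp m_0$. Moreover, (3.8) and the mean value theorem show that the flux $\sigma=DW(\nabla u^k)+A(\nabla u^k)\nabla\bar\Delta^k$ satisfies $|\sigma|\le Cm_0|\nabla e^k|$ there.

*Step 4: the disturbance travels slowly.* We use a hole-filling argument. Write $d=d^k$. For all test functions $\phi$,
$$\int A(\nabla u^k)\nabla d\cdot\nabla\phi=-\int\sigma\cdot\nabla\phi.\tag{3.11}$$
For an integer $j$ with $x_k+\frac12\le j\le N$, let $D_j=\Sigma\cap\{|x-j|<\frac12\}$ and $E_j=\|d\|_{[j-1/2]}^2$. Let $\phi$ be the nodal interpolant of $\chi d$, where
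$$\chi=\min\Big\{1,\max\Big\{0,\ \frac12+\frac{6(x-j)}{|y|+\eta}\Big\}\Big\}.$$
Then $\phi=0$ to the left of $D_j$, and $\phi=d$ to its right. By (3.6), $\chi$ is constant, equal to $0$ or $1$, on each stiff square in $D_j$. On every other triangle $T\subset D_j$ we have $m_0\le C$ and
$$|\nabla\phi|\le|\nabla d|+C\eta^{-1}\operatorname{osc}_T\chi\;\|d\|_{L^\infty(D_j)}.$$

In the $i$-th row of squares from the $x$-axis, $\chi$ is nonconstant on $O(i)$ triangles, and its oscillation on each of them is $O(1/i)$. Hence $\sum_T(\operatorname{osc}_T\chi)^2\le C\Lambda$.

The discrete Sobolev inequality [4, §4.9] for linear elements on a quasi-uniform plane mesh gives $\|d\|^2_{L^\infty(D_j)}\le C\Lambda\|d\|^2_{H^1(D_j)}$. Since $d$ vanishes on $y=\pm2$, the $H^1$ norm is controlled by the gradient. Therefore
$$\int_{D_j}m_0|\nabla\phi|^2\le C\Lambda^2(E_j-E_{j+1}).$$
Inserting $\phi$ into (3.11) and using $\|e^k\|_{[x_k]}\le\eta^2$, we get
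$$E_{j+1}\le C\Lambda(E_j-E_{j+1})+C\eta^2\Big(E_{j+1}^{1/2}+\Lambda(E_j-E_{j+1})^{1/2}\Big).$$
Young's inequality gives $E_{j+1}\le C_1\Lambda(E_j-E_{j+1}+\eta^4)$, that is,
$$E_{j+1}\le\frac{C_1\Lambda}{1+C_1\Lambda}\,(E_j+\eta^4).$$

Testing (2.1) with $\Delta u^k$ gives $\int m_k|\nabla\Delta u^k|^2\le\int m_k|\nabla u^k|^2$. By (3.5) and (3.7), all the $E_j$ are therefore at most $CM^{q+1}\le C/\eta$. Applying the recursion $J$ times produces the factor $e^{-c\Lambda^2}\le\eta^5$, so that
$$\|d^k\|_{[x_{k+1}]}\le C\Lambda\eta^2.\tag{3.12}$$

Integrating along the line $x=N$ from the boundary, we obtain $|e^k(N,0)|+|d^k(N,0)|\le C\Lambda\eta$ from (3.10) and (3.12). At the point $(N,0)$ we have $\psi_P=1$ and $\psi_Q=0$ for all $Q$. Consequently
$$v^k(N,0)=-\Big(\kappa(s_P^k)-\frac1{q-1}\Big)s_P^k+O(\Lambda\eta)=-\frac\theta q+o(1).\tag{3.13}$$
Since $v^k(0,0)=0$, this is the voltage across the chain.

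*Step 5: the teeth take almost none of the voltage.* We have $u^{j+1}=(1-\frac{t_j}{q-1})u^j+t_jv^j$. Hence, for $i\le k$,
$$u^i=\mu_iu^0+w^i,\qquad\mu_i=1+o(1),\qquad|\nabla w^i|\le2\sum_{j<i}|t_j||\nabla v^j|.$$
Put $G=\sum_{j<k}|t_j|m_j^{1/2}|\nabla v^j|$. Then $|\nabla w^k|\le2G$, and (3.9) gives $\|G\|_2\le NM^{-q/2}\le1$. As $u^0$ vanishes outside $P$, it follows that $\int\min\{1,|\nabla u^k|^2\}\le CN$.

By (2.2),
$$\int A(\nabla u^k)\nabla v^k\cdot\nabla\phi=-\theta\int b(\nabla u^k)\nabla u^k\cdot\nabla\phi .$$
Taking $\phi=v^k$ gives $\mathcal E_k\le\int(1+|\nabla u^k|^2)^{p-3}|\nabla u^k|^2$. Distinguishing the cases $s\le M$ and $s>M$, we see that
$$(1+s^2)^{p-3}s^2\le CM^{\max\{0,q-4\}}\min\{1,s^2\}+CM^{-4}s^q .$$
Both $\max\{0,q-4\}$ and $q-3$ are at most $q-2-\nu$. With (3.5) we conclude that
$$\mathcal E_k\le CNM^{q-2-\nu}\le M^q.\tag{3.14}$$

Next we show that the earlier steps have not destroyed the stiffness of the teeth. Fix a point of $Z'$ and let $s=|\nabla u^0|$ there. Then $s\ge\frac12M\rho^{-2/q}$. There are two cases.

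- If $|\nabla u^i|\ge s/2$ for all $i\le k$, then $m_k^{-1}\le Cs^{2-q}$.
- Otherwise let $i$ be the first index with $|\nabla u^i|<s/2$. Then $\sum_{j<i}|t_j||\nabla v^j|\ge s/8$, and $m_j\ge(s/2)^{q-2}$ for all $j<i$. Hence $G\ge cs^{q/2}$ and $m_k^{-1}\le1\le CG^2s^{-q}$.

Adding the two bounds and integrating gives
$$\int_{Z'}\frac1{\rho^2m_k}\le CM^{2-q}\int_Z\rho^{2\alpha-2}+CM^{-q}\|G\|_2^2\le CNM^{2-q}.$$
By the Cauchy–Schwarz inequality and (3.14),
$$\int_{Z'}\frac{|\nabla v^k|}{\rho}\le CNM^{-\nu/2}=o(1).\tag{3.15}$$

*Step 6: the gaps force a short step.* Integrate $\nabla v^k$ along the paths $x\mapsto(x,\tau\rho(x))$, $0\le x\le N$, and average over $0<\tau<1$. This yields
$$|v^k(N,0)|\le\sqrt2\int_Z\frac{|\nabla v^k|}{\rho}.$$
By (3.13), (3.15) and Hölder's inequality,
$$c\le\int_{Z\setminus Z'}\frac{|\nabla v^k|}\rho\le\|\nabla v^k\|_q\Big(2N\int_0^\eta r^{1-q'}dr\Big)^{1/q'}\le CN\eta^\alpha\|\nabla v^k\|_q .$$
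So (3.4) gives $\|\nabla v^k\|_q\ge cM^{q+7/4}$.

On the other hand, $t_kv^k=u^{k+1}-(1-\frac{t_k}{q-1})u^k$. By (3.5) for $k$ and $k+1$,
$$|t_k|\,\|\nabla v^k\|_q\le(2+|t_k|)M^{3/2}.$$
Hence $|t_k|\le CM^{-q-1/4}\le M^{-q}=h^{q/a}$. Finally, (3.12) gives
$$\|e^{k+1}\|_{[x_{k+1}]}\le k\eta^2/N+CM^{-q}\Lambda\eta^2\le(k+1)\eta^2/N .$$
Together with (3.14), this completes the induction.

*Step 7: conclusion.* By (3.9) for $k=K$, the bound (3.10) also holds for $k=K$. So $|\nabla u^K|=(1+o(1))s_Q$ on every stiff square in $\{x>N/4\}$. This region contains at least $3N/4-1$ of the $N$ congruent teeth. By (3.7), $f(u^K)\ge(\frac34-o(1))f(u^0)$.

The same count applies to $\|\nabla u^K\|_2^2$, because $\|\nabla u^0\|_2^2=(1+o(1))\sum_Q|Q|s_Q^2$. ∎

## 4 Computational complexity

We keep the setting of Section 3.2: the unit square, criss-cross meshes and $g=0$. For a given step length rule, let $n_h$ be the worst case number of steps needed to reach $f(u^k)\le f(u^0)/2$, taken over all $u^0\in V_h$ with $0<f(u^0)\le1$.

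**Theorem 4.1** *For sufficiently small $h=2^{-n}$ the following hold.*

*I. If $1/2<p\le1$, then exact line search and the fixed step length $t_k=2p-1$ both give $f(u^{k+1})\le(\frac32-p)f(u^k)$. In particular $n_h\le C$.*

*II. If $p>1$, then $n_h>h^{-\gamma}$ for every rule that keeps the iterates in the initial level set. For exact line search,*
$$h^{-\gamma}<n_h\le Ch^{-\theta}.$$

*III. If $1<p\le3$, then full steps give $n_h\le C\log(1/h)$.*

Part I is the familiar majorization argument for the Kačanov iteration [11]. The upper bound in Part II follows the argument for reweighted least squares in [1]. We include both to place the lower bound in context.

**Proof.** Write $u=u^k$, $\Delta=\Delta u^k$ and $\epsilon=\langle F'(u)\Delta,\Delta\rangle$. By the Cauchy–Schwarz inequality and convexity,
$$\epsilon\ge\frac{\langle F(u),u\rangle^2}{\langle F'(u)u,u\rangle}\ge\frac{\langle F(u),u\rangle}{\max\{1,q-1\}}\ge\frac{f(u)}{\max\{1,q-1\}}.$$

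*Part I.* Here $(q-1)mI\le A\le mI$. Concavity of $s\mapsto(1+s)^p$ gives
$$W(\xi+\zeta)\le W(\xi)+DW(\xi)\cdot\zeta+\tfrac12m(\xi)|\zeta|^2 .$$
Hence $f(u+t\Delta)\le f(u)-t\epsilon+t^2\epsilon/(2(q-1))$. Now take $t=q-1$.

*Part II.* The lower bound is Theorem 3.2. For the upper bound, note that the Taylor remainder of $W$ is at most $C(m(\xi)|\zeta|^2+|\zeta|^q)$. We also use the inverse inequality
$$\|\nabla\phi\|_q^q\le(2/h)^{q-2}\|\nabla\phi\|_2^q\qquad(\phi\in V_h).\tag{4.1}$$
Since $\epsilon\le qf(u)\le q$, we obtain for $t\ge0$
$$f(u+t\Delta)\le f(u)-t\epsilon+C(t^2+t^qh^{2-q})\epsilon .$$
The choice $t=ch^\theta$ with small $c$ reduces $f$ by a factor $1-c'h^\theta$.

*Part III.* We have $|\xi|^2/2\le W(\xi)\le C(|\xi|^2+|\xi|^q)$. Theorem 2.1 and (4.1) then give
$$f(u^k)\le C\big(0.98^{2k}+h^{2-q}\,0.98^{qk}\big)f(u^0),$$
which proves the claim. ∎

**The monitors of [9].** Take $u^0$ from Theorem 3.2. The bound on $|t_0|$ shows that the full step satisfies $f(u^0+\Delta u^0)>h^{-\gamma}$, while $\epsilon_0:=\langle F'(u^0)\Delta u^0,\Delta u^0\rangle\le qh^\gamma$. The computational estimate of [9, (3.14)] is therefore
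$$[h_0]=\frac6{\epsilon_0}\Big|f(u^0+\Delta u^0)-f(u^0)+\frac{\epsilon_0}2\Big|\ge ch^{-2\gamma}.$$
So the iteration would be stopped as divergent. For $1<p\le3$ it nevertheless converges, with the mesh independent rate of Theorem 2.1. This does not contradict the theorems of [9]. It shows that their Lipschitz constant is not bounded uniformly in $h$ on any level set $\{f\le\delta\}$, $\delta>0$.

**Remark.** For $1/2<p<3/4$ the roles of the two methods are reversed. By (2.2), a full step maps $s\psi_Q$ to $(1-\kappa(s))s\psi_Q$. As $s\to\infty$, the factor tends to $\theta<-1$. For a fixed large $s$, full steps thus diverge from a functional value $O(h^2)$, whereas damping converges by Part I.

## Conclusion

For superquadratic members of the model family, no step length rule that keeps the functional bounded is mesh independent. This holds arbitrarily close to the solution in the energy space. On the unit square with zero load and $1<p\le3$, staying in the level set turns a logarithmic worst case iteration count into a polynomial one. The phenomenon resembles the Maratos effect in constrained optimization [6, §15.3], but it occurs here for a smooth, strictly convex problem without constraints.

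The results have definite limits.

- They concern exact Newton corrections on a fixed mesh in two dimensions. Inexact corrections with a fixed relative error, as in the linear convergence mode of [9], are not covered.
- The initial guesses of Theorem 3.2 are symmetric and depend on $h$. Theorem 3.1 applies to fixed initial guesses, but gives no rate. Neither theorem makes a claim about smooth initial guesses.
- The exponent $\gamma$ has not been optimized. For $p=2$ we obtain $\gamma=1/85$, against the upper exponent $\theta=2/3$, so the bound says nothing about practical mesh sizes.
- Global convergence of full steps for $p>3$, or for general loads, is not settled here.
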